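# PolyNorm Networks: The Exact Approximation Rate in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

PolyNorm, a weighted sum of normalized elementwise powers, is the best-performing polynomial composition activation of Zhuo et al. (2025). Their approximation theory, however, covers only its sibling PolyReLU. In this paper, we ask what one PolyNorm layer is worth when width is free. We prove that PolyNorm networks of order $r\ge2$, depth $L$ and unlimited width approximate the unit ball of $\mathcal W^{n,\infty}([-1,1]^d)$ at the ***exact rate***
$$\Theta\big(\Lambda^{-nL/d}\big),\qquad \Lambda=2^r\,S(d+r,r),$$
where $S$ is the Stirling number of the second kind. This determines the depth needed for a given accuracy up to an additive constant. A cubic PolyNorm layer is worth a polynomial layer of degree $48$ in one variable, of degree $\sqrt{200}$ in two, and of degree tending to $3$ in high dimension. We also find the exact rate with residual connections. In particular, PolyNorm networks of fixed depth are not universal, and they cannot approximate all one-hidden-layer PolyReLU networks.

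## 1 Introduction

Activation functions supply the nonlinearity of the feed-forward blocks in transformers. Zhuo et al. (2025) proposed two activations built from powers. PolyReLU combines the powers of ReLU, while PolyNorm combines the elementwise powers of the pre-activation vector after normalizing each one. They proved that PolyReLU networks of size $O(\epsilon^{-d/n})$ approximate Sobolev functions within $\epsilon$. For PolyNorm, they inferred from training curves that it is at least as expressive.

The two activations differ in structure. Every PolyReLU neuron has its own breakpoint, whereas all the neurons of a PolyNorm layer share the same $r$ normalizers. Only a new layer brings new normalizers. This suggests a question: *how much approximation power does each PolyNorm layer add, if the layers may be arbitrarily wide?*

The usual way to handle a normalizer is to make it nearly constant. Each layer then multiplies the polynomial degree by $r$, which gives error $O(r^{-nL})$. We show that this is exponentially far from optimal in every dimension, and we identify the correct base.

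Our main contributions are as follows.

- We prove that a depth-$L$ PolyNorm network of any width has at most $6^d\Lambda^L$ nondegenerate critical points. The same count shows that an explicit shallow PolyReLU network with $2dM$ neurons requires PolyNorm depth at least $d\log_\Lambda(M/6)$.
- We prove a matching construction. Depth $L$ and size $O(\Lambda^L)$ suffice to approximate, to any accuracy, every polynomial of degree at most $c\Lambda^{L/d}$.
- We deduce that Sobolev approximation within $\epsilon$ needs depth exactly $\frac dn\log_\Lambda(1/\epsilon)+O(1)$, and that size $O(\epsilon^{-d/n})$ suffices at this depth. The results hold for every $d$ and every $r\ge2$, for both plain and residual networks.

Section 2 defines the networks. Section 3 states the results, and Section 4 evaluates them for the default order $r=3$. Section 5 reviews related work. All proofs are in Appendix A.

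## 2 PolyNorm Networks

Throughout, $d,n\ge1$ and $r\ge2$ are fixed integers, and constants may depend on them. We write $\mathbb N=\{0,1,\dots\}$ and $[r]=\{1,\dots,r\}$. The space of polynomials of total degree at most $m$ on $\mathbb R^d$ is $P_m$, and $\|\cdot\|_\infty$ is the uniform norm on $[-1,1]^d$.

**PolyNorm.** For a nonzero vector $z$ with elementwise powers $z^i$, let
$$\operatorname{PolyNorm}(z)=\sum_{i=0}^r a_i\frac{z^i}{\|z^i\|_2}.$$
The term $i=0$ is constant. The real coefficients $a_i$ may differ between layers.

**Plain and residual networks.** A network of depth $L$ computes $h_0=x$ and $h_\ell=\operatorname{PolyNorm}(z_\ell)$ for $1\le\ell\le L$, and outputs $z_{L+1}$. We treat two architectures at once.

- In a *plain* network ($\sigma=0$), $z_\ell$ is an affine function of $h_{\ell-1}$.
- In a *residual* network ($\sigma=1$), $z_\ell$ is an affine function of $(h_0,\dots,h_{\ell-1})$. This describes a stack of residual feed-forward blocks whose residual stream has unrestricted dimension.

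The width is the largest dimension of $z_1,\dots,z_L$. The size is the number of neurons plus the number of nonzero weights and biases. We denote by $\mathcal N_L$ the scalar functions computed by networks of depth at most $L$ and any width that are defined on all of $[-1,1]^d$.

**The growth factor.** Let $H_j(c_0,\dots,c_k)=\sum_{|\alpha|=j}c^\alpha$ be the complete homogeneous symmetric polynomial. Put
$$w=(\sigma,1,2,\dots,r),\qquad \Lambda=2^rH_d(w).\tag{1}$$
For plain networks, $H_d(w)=S(d+r,r)$, the number of partitions of $d+r$ objects into $r$ nonempty blocks.

## 3 Theoretical Analysis

We first bound what a layer can add, and then show that the bound is attained.

### 3.1 Approximating PolyReLU Networks by PolyNorm

For linear spaces of functions $V$ and $V'$, let $VV'$ be the span of their products, and let $V^0=\mathbb R$. Define
$$\deg V=\lim_{m\to\infty}\frac{d!}{m^d}\dim V^m.$$
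For example, $\deg P_D=D^d$. To a network we associate the spaces
$$V_0=P_1,\qquad V_\ell=V_{\ell-1}^{\sigma}+\sum_{i=1}^r\frac{V_{\ell-1}^{\,i}}{\|z_\ell^i\|_2}.\tag{2}$$
By induction, $V_\ell$ contains the constants and every coordinate of $z_{\ell+1}$.

**Lemma 1.** *For every network defined on $[-1,1]^d$, we have $\deg V_\ell\le\Lambda^\ell$.*

The factor $H_d(w)$ comes from mixing different powers, and each of the $r$ square roots contributes a factor $2$. Lemma 1 leads to a bound on oscillation that is independent of the width.

**Theorem 1.** *Let $g\in\mathcal N_L$.*

1. *The function $g$ has at most $6^d\Lambda^L$ nondegenerate critical points in $[-1,1]^d$.*
2. *Let $\chi:\mathbb R\to[-1,1]$ be continuous with $\chi(k)=(-1)^k$ for all integers $k$. For an integer $M\ge1$, put*
$$f_M(x)=\sum_{j=1}^d\chi\big(M(x_j+1)\big).$$
*If $\|f_M-g\|_\infty<1$, then $M\le6\Lambda^{L/d}$.*

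When $\chi$ is linear between consecutive integers, $f_M$ is computed on the cube by a ReLU network with one hidden layer of $2dM$ neurons. This is a special PolyReLU network. Hence no fixed PolyNorm depth matches the expressivity of one PolyReLU layer.

### 3.2 Approximating Polynomials with PolyNorm Networks

A map between Euclidean spaces is *attainable* at depth $L$ and width $K$ if it is a locally uniform limit of everywhere-defined networks of depth $L$ and width at most $K$. We require these networks to use $a_0=0$ and $a_1=\dots=a_r=1/r$, the initial values of Zhuo et al. (2025). A set $B\subset\mathbb N^d$ is *downward closed* if it contains every $\beta\in\mathbb N^d$ that is coordinatewise at most one of its elements.

**Lemma 2.** *For each $k\ge1$ there is a downward closed set $B\subset\mathbb N^d$ with $|B|=\Lambda^k$ such that, for every $q\ge0$, the map*
$$(x,v)\mapsto\big((x^\alpha)_{\alpha\in B},\,v\big),\qquad (x,v)\in\mathbb R^d\times\mathbb R^q,$$
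*is attainable at depth $k+O(1)$ and width $O(\Lambda^k+q)$.*

To prove this, we choose normalizers whose square roots generate new field extensions at every layer. They yield $\Lambda^k$ linearly independent features, which become monomials when the input is shrunk toward a suitable point.

The set $B$ may be very elongated. We correct this by composing a bounded number of copies with the coordinates cyclically permuted.

**Theorem 2.** *There are $c,C>0$ such that the following holds for all $L\ge1$. For every polynomial $p$ of degree at most $c\Lambda^{L/d}$ in each variable and every $\epsilon>0$, some $g\in\mathcal N_L$ of size at most $C\Lambda^L$ satisfies $\|p-g\|_\infty<\epsilon$.*

### 3.3 Approximation of General Smooth Functions

Let $F_{n,d}$ be the unit ball of $\mathcal W^{n,\infty}([-1,1]^d)$. It consists of the functions whose weak derivatives of orders $0,\dots,n$ are essentially bounded by $1$. Our main result is the following.

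**Theorem 3.** *There is $C>0$ such that, for all $L\ge1$,*
$$\frac{1}{d(7\pi)^n}\,\Lambda^{-nL/d}\ \le\ \sup_{f\in F_{n,d}}\ \inf_{g\in\mathcal N_L}\|f-g\|_\infty\ \le\ C\,\Lambda^{-nL/d}.$$
*The upper bound is achieved by networks of size $O(\Lambda^L)$. Consequently, the least depth at which every $f\in F_{n,d}$ can be approximated within $\epsilon\in(0,1)$ is*
$$\frac dn\log_\Lambda\frac1\epsilon+O(1),$$
*and a depth of this form suffices with size $O(\epsilon^{-d/n})$.*

The lower bound does not restrict the width, the magnitude of the weights, or the way the weights depend on $f$.

## 4 Examples and Analysis

This section records consequences of the theorems. We report no training experiments.

**Effective degree.** By Theorem 3, a PolyNorm layer improves the error as a polynomial layer of degree $\Lambda^{1/d}$ would. For $r=3$, formula (1) gives the following values.

| $d$ | Plain $\Lambda$ | Plain $\Lambda^{1/d}$ | Residual $\Lambda$ | Residual $\Lambda^{1/d}$ |
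|---|---|---|---|---|
| 1 | 48 | 48 | 56 | 56 |
| 2 | 200 | 14.14 | 256 | 16 |
| 3 | 720 | 8.96 | 976 | 9.92 |

**High dimension.** Summing geometric series in (1) gives $8\cdot3^d\le\Lambda\le54\cdot3^d$ for $r=3$. The effective degree therefore always exceeds $3$, but at $d=2048$ it is below $3.01$. In high dimension, the normalizers barely change the worst-case exponent of a cubic activation.

**Sums cost depth.** With an elementwise activation, two networks can be added by placing them side by side. This fails for PolyNorm. The function $\cos(\pi M(x_1+1))$ is within $1/4$ of a univariate polynomial of degree $O(M)$. By Theorem 2, plain depth $\log_{48}M+O(1)$ approximates it within $1/3$. By Theorem 1, approximating its sum with $\cos(\pi M(x_2+1))$ within $2/3$ requires depth $2\log_{200}(M/6)$. This is asymptotically $46\%$ more.

**The implemented activation.** The published code divides $z^i\in\mathbb R^K$ by $(K^{-1}\|z^i\|_2^2+\delta)^{1/2}$, with $\delta>0$. All three theorems hold for this version. The lower bounds use only that the squared denominator is a positive element of $V_{\ell-1}^{2i}$. For the upper bounds, multiply the hidden pre-activations by a constant tending to infinity and absorb $\sqrt K$ into the outgoing weights.

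**Scope.** The constructions rely on cancellation, and we make no claim about finite precision or trainability. Attention is not modeled. Our results concern function classes and do not conflict with the experiments of Zhuo et al. (2025).

## 5 Related Work

**Approximation by elementwise activations** has been studied for ReLU (Yarotsky, 2017), rational functions (Boullé et al., 2020) and PolyReLU (Zhuo et al., 2025). For polynomial activations, depth bounds the degree, and Kileel et al. (2019) study which widths fill the resulting space of polynomials. Depth lower bounds by counting oscillations appear in Telgarsky (2016). In our setting, counting along lines would give the wrong base for $d\ge2$, so we count critical points in all variables.

**Normalization as a nonlinearity** was examined by Ni et al. (2024). Ni et al. (2025) proved that a shallow network with one layer normalization is not universal at any width, and that parallel groups restore universality. Theirs is the closest lower bound that we know. Ni et al. (2026) make a normalizer nearly constant by adding a dominant coordinate, and Lemma A.3 uses a variant of this device. Kratsios et al. (2026) derive size bounds for general nonlinearities by emulating circuits, under a parallelization condition. The size bound in Theorem 3, taken alone, also follows from standard polynomial emulation. What is new is the exact dependence on depth, in both directions.

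**The algebraic tools** have classical sources. The link between the growth of $\dim V^m$ and the number of solutions of equations from $V$ goes back to Hilbert; see Kaveh and Khovanskii (2012). Replacing analytic functions by their lowest Taylor terms is the idea of de Boor and Ron (1990), and Ito (2013) uses monomial degenerations to separate jets. Lemma A.6 is a form of the generalized Wronskian criterion for downward closed sets (Walker, 2005; Izumi, 2011). We include its proof for completeness.

## 6 Conclusions

We determined the approximation rate of arbitrarily wide PolyNorm networks as a function of depth, up to constant factors. One integer governs the rate, namely $2^rS(d+r,r)$ for plain networks and $2^rH_d(1,1,2,\dots,r)$ for residual ones. It remains open how much of the gain over polynomial layers survives at bounded numerical precision.

## A Omitted Proofs

Real analytic functions on a connected open set form an integral domain. We use three standard algebraic facts. For the first two, see Bruns and Herzog (1998, §4.1 and §1.5).

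- **Hilbert's theorem.** Let $V\ni1$ be a finite-dimensional space of such functions. For large $m$, $\dim V^m$ is a polynomial in $m$. Its degree is one less than the Krull dimension of the graded algebra $\bigoplus_mV^mT^m$, where $T$ is an indeterminate.
- **Noether normalization.** A graded $\mathbb R$-algebra of Krull dimension $j$, generated by finitely many elements of degree one, is a finite module over a subalgebra generated by $j$ elements of degree one.
- **Independence of square roots.** Let $Q_1,\dots,Q_r$ lie in a field of characteristic zero. Suppose that $Q_I=\prod_{i\in I}Q_i$ is a nonsquare for every nonempty $I\subset[r]$. Then the $2^r$ products $\prod_{i\in I}Q_i^{-1/2}$, $I\subset[r]$, are linearly independent over that field.

For $j\ge1$, put $\deg_jV=\lim_m j!\,m^{-j}\dim V^m\in[0,\infty]$, so that $\deg=\deg_d$. When this limit is finite, Hilbert's theorem gives
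$$\dim V^m=(\deg_jV)\,\frac{m^j}{j!}+O(1+m^{j-1}).$$

### A.1 Proof of Lemma 1

We begin with a counting identity.

**Lemma A.1.** *For $c\in\mathbb R^{k+1}$ and $j\in\mathbb N$, as $m\to\infty$,*
$$\sum_{e\in\mathbb N^{k+1},\,|e|=m}\frac{\langle c,e\rangle^j}{j!}=\big(H_j(c)+o(1)\big)\frac{m^{j+k}}{(j+k)!}.$$

*Proof.* The summand equals $\sum_{|\alpha|=j}c^\alpha e^\alpha/\alpha!$. Replacing $e^\alpha/\alpha!$ by $\prod_i\binom{e_i}{\alpha_i}$ changes the total by $O(m^{j+k-1})$. Multiplying the generating functions $t^{\alpha_i}/(1-t)^{\alpha_i+1}$ gives $\sum_{|e|=m}\prod_i\binom{e_i}{\alpha_i}=\binom{m+k}{j+k}$. ∎

*Proof of Lemma 1.* By continuity, the network is defined on an open cube $\Omega\supset[-1,1]^d$. All functions in (2) are analytic there. Since $\deg V_0=1$, it suffices to treat one layer. Put
$$V=V_{\ell-1},\qquad Q_i=\|z_\ell^i\|_2^2\in V^{2i},\qquad u_i=Q_i^{-1/2},$$
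and assume $\deg V<\infty$.

Introduce free variables $y_1,\dots,y_r$. For $0\le k\le r$, define a space of functions on $\Omega\times\mathbb R^k$ by
$$Z_k=V^\sigma+\sum_{1\le i\le k}y_iV^i+\sum_{k<i\le r}u_iV^i.$$
Then $Z_0=V_\ell$. Moreover,
$$Z_r^m=\bigoplus_{e=(e_0,\dots,e_r),\ |e|=m}y_1^{e_1}\cdots y_r^{e_r}\,V^{\langle w,e\rangle},$$
so Lemma A.1 gives $\deg_{d+r}Z_r=H_d(w)\deg V$.

The substitution $y_k=u_k$ maps $Z_k^m$ onto $Z_{k-1}^m$. Its kernel contains $(y_k^2Q_k-1)Z_k^{m-2}$, where $y_k^2Q_k-1$ is a nonzero element of $Z_k^2$. Therefore
$$\dim Z_{k-1}^m\le\dim Z_k^m-\dim Z_k^{m-2}.$$
Both sides are eventually polynomials in $m$, and hence $\deg_{d+k-1}Z_{k-1}\le2\deg_{d+k}Z_k$. Applying this for $k=r,\dots,1$ gives $\deg V_\ell\le2^rH_d(w)\deg V$. ∎

### A.2 Proof of Theorem 1

The next lemma is an elementary form of Bézout's inequality.

**Lemma A.2.** *Let $X\supset P_1$ be a finite-dimensional space of analytic functions on $\Omega$, and let $F=(F_1,\dots,F_d)$ have components in $X$. Then $F$ has at most $\deg X$ zeros with invertible Jacobian.*

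*Proof.* Take $J$ such zeros $x^{(1)},\dots,x^{(J)}$, and polynomials $p_a\in P_J$ with $p_a(x^{(b)})=\delta_{ab}$. We claim that the functions $p_aF^\alpha$ are linearly independent.

Suppose that $\sum_ap_aG_a(F)=0$ for polynomials $G_a$, not all zero. Let $j$ be the least degree of a monomial occurring in any of them, say in $G_b$. Near $x^{(b)}$, use $F$ as coordinates. The degree-$j$ part of the Taylor series of the sum is then the degree-$j$ part of $G_b$. This is nonzero, a contradiction.

Thus $\dim X^{m+J}\ge J\binom{m+d}{d}$ for all $m$, and $\deg X\ge J$. ∎

*Proof of Theorem 1.* Since the bounds increase with $L$, we may assume that the depth is exactly $L$. Then $g\in V_L$.

**Part 1.** Write $\partial V$ for the span of the first partial derivatives of elements of $V$. In the notation of the proof of Lemma 1, every $p\in V^i$ satisfies
$$\partial_j(u_ip)=u_i\,\partial_jp-\tfrac12u_i^3\,p\,\partial_jQ_i\ \in\ \big(u_iV^{i-1}+u_i^3V^{3i-1}\big)\,\partial V.$$
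Both $V$ and $V_\ell$ contain $1$, so $\partial V_\ell\subset V_\ell^3\,\partial V_{\ell-1}$. With $\Pi_\ell=V_0V_1\cdots V_\ell$, it follows that $\partial V_L\subset\Pi_L^3$.

There are positive functions $\omega_\ell$ with $\omega_\ell\Pi_\ell\subset V_\ell^2$. Indeed, take $\omega_0=1$ and $\omega_\ell=u_2\omega_{\ell-1}$, where $u_2$ belongs to layer $\ell$. By induction,
$$\omega_\ell\Pi_\ell\subset(u_2V_{\ell-1}^2)\,V_\ell\subset V_\ell^2.$$
Thus $X=\Pi_L^3$ satisfies $\dim X^m\le\dim V_L^{6m}$, and Lemma 1 gives $\deg X\le6^d\Lambda^L$. Since $X$ contains $P_1$ and $\partial V_L$, Lemma A.2 shows that, for every $\xi\in\mathbb R^d$,
$$\#\{x\in\Omega:\ \nabla g(x)=\xi,\ \det\nabla^2g(x)\ne0\}\le6^d\Lambda^L.\tag{3}$$
The case $\xi=0$ is the first assertion.

**Part 2.** Divide $[-1,1]^d$ into $M^d$ cubes of side $2/M$. The function $f_M$ equals $-d$ at each center and is at least $2-d$ on each boundary. If $\|f_M-g\|_\infty<1$, then the value of $g$ at each center is strictly below its minimum on the corresponding boundary.

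The same holds for $g-\langle\xi,x\rangle$ when $\xi$ is small. By Sard's theorem, we can choose such a $\xi$ to be a regular value of $\nabla g$. Each cube then has an interior minimizer of $g-\langle\xi,x\rangle$, and this point is counted in (3). Hence $M^d\le6^d\Lambda^L$. ∎

### A.3 Proof of Lemma 2

Attainability at a given depth and width is preserved by locally uniform limits and by composition with affine maps. When attainable maps are composed, the depths add and the width is at most the larger width. We need four lemmas. The first shows that extra neurons can use the normalizers of a layer while perturbing them arbitrarily little.

**Lemma A.3.** *Let $\zeta_1,\dots,\zeta_J$ be affine functions on a Euclidean space, with $J\ge0$, and put*
$$Q_i=1+\sum_{j=1}^J\zeta_j^{2i},\qquad u_i=Q_i^{-1/2}.\tag{4}$$
*Any list of $q$ functions $u_i\mu$, where $i\in[r]$ and $\mu$ is a monomial of degree at most $i$, is attainable at depth one and width $1+J+O(q)$. If $J=0$, each neuron reads at most $r$ inputs and each output reads $O(1)$ neurons. The implied constants depend only on $r$.*

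*Proof.* Write $\mu=\xi_1\cdots\xi_i$, where each factor is $1$ or an input coordinate. The polarization identity
$$2^i\,i!\,\mu=\sum_{\theta\in\{\pm1\}^i}\theta_1\cdots\theta_i\,(\theta_1\xi_1+\dots+\theta_i\xi_i)^i$$
reduces the task to $O(q)$ functions $u_i\xi^i$ with $\xi$ affine.

Use the pre-activations $1,\zeta_1,\dots,\zeta_J$. For each required $\xi$, add the pre-activations $\eta b\xi$ for $b\in[r]$, where $\eta>0$. As $\eta\to0$, the reciprocal normalizers $u_{i,\eta}$ of this layer tend to $u_i$ locally uniformly. The added neurons output
$$\frac1r\sum_{i=1}^rb^i\eta^i\,u_{i,\eta}\,\xi^i,\qquad b\in[r].$$
The matrix $(b^i)_{b,i\in[r]}$ is invertible, so a linear readout recovers each $u_{i,\eta}\xi^i$. ∎

The second lemma constructs one layer for which Lemma 1 is an equality.

**Lemma A.4.** *There are affine functions $\zeta_1,\dots,\zeta_J$ on $\mathbb R^d$ such that the following hold for (4) and $W=P_\sigma+\sum_{i=1}^ru_iP_i$.*

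1. *Each $Q_i$ is nonconstant, and $Q_1\cdots Q_r$ is squarefree.*
2. *There are $s\in\mathbb N$, $\phi_1,\dots,\phi_d\in W$ and $\psi_1,\dots,\psi_\Lambda\in W^{2^s}$ such that the functions $\psi_a\phi^\alpha$, for $a\in[\Lambda]$ and $\alpha\in\mathbb N^d$, are linearly independent.*

*Proof.* For any nonzero polynomials $Q_i\in P_{2i}$, consider the space of rational functions $Y=P_{2\sigma}+\sum_iQ_i^{-1}P_{2i}$. Its powers are
$$Y^m=\sum_{|e|=m}Q_1^{-e_1}\cdots Q_r^{-e_r}\,P_{2\langle w,e\rangle}.\tag{5}$$

**Part 1: a special choice.** Take $Q_i=\lambda_i^{2i}$, where
$$\lambda_i=x_1+ix_2+\dots+i^{d-1}x_d+i^d.$$
Let $I\subset[r]$ have size $k\le d$. By Vandermonde's determinant, $(\lambda_i)_{i\in I}$ extends to an affine coordinate system. Call the remaining $d-k$ coordinates $y_I$. Also, any $d+1$ or fewer of the $\lambda_i$ are linearly independent. Thus no $\lambda_j$ with $j\notin I$ vanishes identically on the flat $\{\lambda_i=0:i\in I\}$.

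We claim that the partial fractions
$$y_I^\gamma\prod_{i\in I}\lambda_i^{-\beta_i},\qquad |I|\le d,\quad\beta_i\ge1,\quad\gamma\in\mathbb N^{d-|I|},\tag{6}$$
are linearly independent. Given a nontrivial relation, choose $I$ maximal among the sets that occur in it. Choose a point of its flat where no other $\lambda_j$ vanishes. Near this point, expand in Laurent series in $(\lambda_i)_{i\in I}$, with coefficients analytic in $y_I$. Every other set in the relation omits some $i\in I$, so its terms have no negative power of that $\lambda_i$. The Laurent terms with all exponents negative therefore come only from $I$. Their coefficients must vanish, a contradiction.

Next, we count functions (6) that lie in $Y^m$. Fix $I$ of size $k$. Take $e$ supported on $\{0\}\cup I$, with $|e|=m$ and $e_i\ge1$ for $i\in I$. By (5), the function (6) lies in $Y^m$ whenever
$$2i(e_i-1)<\beta_i\le2ie_i\quad(i\in I),\qquad |\gamma|\le2\sigma e_0+|\beta|.$$
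Different $e$ give different $\beta$. For each $e$ there are $\prod_{i\in I}2i$ choices of $\beta$. Each allows
$$\frac{\langle2w,e\rangle^{d-k}}{(d-k)!}+O(m^{d-k-1})$$
choices of $\gamma$. The conditions $e_i\ge1$ exclude only $O(m^{k-1})$ vectors $e$. By Lemma A.1, the count for $I$ is
$$\Big(2^d\,H_{d-k}\big(\sigma,(i)_{i\in I}\big)\prod_{i\in I}i+o(1)\Big)\frac{m^d}{d!}.$$
Now sum over $I$. Grouping the monomials of $H_d(w)$ by the set of indices $i\ge1$ that occur in them, we obtain
$$\dim Y^m\ge\big(2^dH_d(w)+o(1)\big)\frac{m^d}{d!}.\tag{7}$$

**Part 2: a choice of the form (4).** After multiplying (5) by $(Q_1\cdots Q_r)^m$, we see that $\dim Y^m$ is the rank of a matrix whose entries are polynomials in the coefficients of the $Q_i$. Outside a null set, this rank is at least its value in Part 1. Taking a countable union over $m$ shows that (7) holds for almost every tuple in $\bigoplus_iP_{2i}$.

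Assertion 1 also holds almost everywhere. Indeed, for almost every tuple, the restriction of $Q_1\cdots Q_r$ to the $x_1$-axis has degree $r(r+1)$ and no repeated complex root.

It remains to show that the tuples (4) contain a nonempty open set. Define $\Gamma:P_1\to\bigoplus_iP_{2i}$ by
$$\Gamma(\zeta)=(\zeta^2,\zeta^4,\dots,\zeta^{2r}).$$
A linear functional that annihilates the image of every differential $D\Gamma(\zeta)$ vanishes on the image of $\Gamma$, since $\Gamma(0)=0$. By scaling $\zeta$, its $i$-th component vanishes on all $\zeta^{2i}$. These powers span $P_{2i}$ by polarization, so the functional is zero.

Hence the images of finitely many differentials $D\Gamma(\zeta_j)$ span the target. The map $(\zeta_j)_j\mapsto\sum_j\Gamma(\zeta_j)$ is a submersion at that point, and its image contains an open set. We may therefore fix a tuple (4) satisfying both (7) and assertion 1.

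**Part 3: the functions $\phi$ and $\psi$.** By assertion 1, the products $u_I=\prod_{i\in I}u_i$ are linearly independent over $\mathbb R(x)$. Since $u_I\in W^r$ and $Y\subset W^2$,
$$W^{2m+r}\supset\bigoplus_{I\subset[r]}u_IY^m.$$
Thus (7) gives $\deg W\ge\Lambda$. Equality holds by Lemma 1, because $W$ is the space $V_1$ for the pre-activation $(1,\zeta_1,\dots,\zeta_J)$.

The graded domain $R=\bigoplus_mW^mT^m$ therefore has Krull dimension $d+1$, and $R/TR$ has dimension $d$. Apply Noether normalization to $R/TR$, and lift its $d$ elements to $\phi_1T,\dots,\phi_dT$ with $\phi_j\in W$. By induction on degree, lifts of homogeneous module generators of $R/TR$ generate $R$ over
$$A=\mathbb R[T,\phi_1T,\dots,\phi_dT].$$
So $R$ is finite over $A$. It follows that $A$ has dimension $d+1$ and is a polynomial ring.

From a finite homogeneous generating set of the $A$-module $R$, choose a maximal $A$-linearly independent subset $\psi_aT^{m_a}$, $a\in[\rho]$. The quotient of $R$ by its span is a finitely generated graded torsion module, so its Hilbert function is $O(m^{d-1})$. Comparing leading coefficients gives $\rho=\deg W=\Lambda$.

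A linear relation among the $\psi_a\phi^\alpha$, multiplied by a high power of $T$, is an $A$-linear relation among the $\psi_aT^{m_a}$. It must therefore be trivial. Finally, choose $s$ with $2^s\ge\max_am_a$. ∎

We fix these data from now on. The third lemma shows that the layer can be iterated without loss if its input is shifted each time. The symbol $\otimes$ denotes the vector of all pairwise products.

**Lemma A.5.** *There are $\tau_1,\tau_2,\ldots\in\mathbb R^d$ with the following property. Put $t_0(x)=x$, $U_0=(1)$, and*
$$t_\ell=\phi(t_{\ell-1}+\tau_\ell),\qquad U_\ell=U_{\ell-1}\otimes\psi(t_{\ell-1}+\tau_\ell).$$
*Then, for each $\ell$, the functions $U_{\ell,b}\,t_\ell^\alpha$, for $b\in[\Lambda^\ell]$ and $\alpha\in\mathbb N^d$, are linearly independent.*

*Proof.* We work in the fraction field of the analytic functions on $\mathbb R^d$. The case $\ell=0$ is clear. Assume the assertion for $t=t_{\ell-1}$ and $U=U_{\ell-1}$. It implies that the $d$ entries of $t$ are algebraically independent, and that the entries of $U$ are linearly independent over $\mathbb K=\mathbb R(t)$. All these functions are algebraic over $\mathbb R(x)$. Comparing transcendence degrees shows that $\mathbb F=\mathbb K(U)$ is a finite extension of $\mathbb K$.

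A finite extension in characteristic zero has finitely many intermediate fields. If $p$ is a nonconstant squarefree polynomial, the quadratic field $\mathbb K(\sqrt{p(t)})$ determines $p$ up to a constant factor. Hence, up to constant factors, only finitely many such $p$ have $p(t)$ a square in $\mathbb F$. Call them exceptional.

For nonempty $I$, every translate $Q_I(\cdot+\tau)$ is nonconstant and squarefree. Proportionality to a given exceptional polynomial is an algebraic condition on $\tau$. It cannot hold for all $\tau$: proportional translates have the same top-degree part and so are equal, and a polynomial equal to all its translates is constant. We can therefore choose $\tau=\tau_\ell$ so that none of these $Q_I(t+\tau)$ is a square in $\mathbb F$. The $2^r$ functions $u_I(t+\tau)$ are then linearly independent over $\mathbb F$.

A linear relation at step $\ell$ has the form
$$\sum_bU_b\,G_b(t+\tau)=0,\qquad G_b=\sum_{a,\alpha}c_{b,a,\alpha}\,\psi_a\phi^\alpha.$$
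Write $G_b=\sum_Iu_IG_{b,I}$ with $G_{b,I}\in\mathbb R[x,Q_1^{-1},\dots,Q_r^{-1}]$. Independence over $\mathbb F$ gives $\sum_bU_bG_{b,I}(t+\tau)=0$ for every $I$. Independence of the $U_b$ over $\mathbb K$ gives $G_{b,I}(t+\tau)=0$. Algebraic independence of $t$ then gives $G_{b,I}=0$. Thus every $G_b$ is zero, and all $c_{b,a,\alpha}$ vanish by Lemma A.4. ∎

The fourth lemma turns independent features into monomials.

**Lemma A.6.** *Let $G:\mathbb R^d\to\mathbb R^N$ be analytic with linearly independent components. There are a point $x^*$, a vector $\nu\in(0,\infty)^d$, a downward closed set $B$ of size $N$, and linear combinations $(g_\alpha)_{\alpha\in B}$ of the components of $G$ such that*
$$\eta^{-\langle\nu,\alpha\rangle}\,g_\alpha\big(x^*+(\eta^{\nu_1}x_1,\dots,\eta^{\nu_d}x_d)\big)\longrightarrow x^\alpha\tag{8}$$
*locally uniformly as $\eta\downarrow0$.*

*Proof.* Choose positive $\nu_j$ that are linearly independent over $\mathbb Q$. Write $\beta\prec\alpha$ if $\langle\nu,\beta\rangle<\langle\nu,\alpha\rangle$. This total order respects addition, and each element has finitely many predecessors.

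Let $B$ consist of those $\alpha$ for which $\partial^\alpha G$ is outside the span of $\{\partial^\beta G:\beta\prec\alpha\}$ over the fraction field of the analytic functions. Differentiating a relation shows that the complement of $B$ is closed under increasing a coordinate. So $B$ is downward closed.

The vectors $\partial^\alpha G(0)$ span $\mathbb R^N$, since otherwise a nontrivial combination of the components would have zero Taylor series. Hence the derivatives have rank $N$ over the fraction field. It follows that $|B|=N$ and that $\Delta=\det(\partial^\alpha G)_{\alpha\in B}$ is not identically zero.

Choose $x^*$ with $\Delta(x^*)\ne0$. Define $g_\alpha$ by $\partial^{\alpha'}g_\alpha(x^*)=\alpha!\,\delta_{\alpha\alpha'}$ for $\alpha'\in B$. Every $\partial^\beta G$ is a combination of the $\partial^{\alpha'}G$ with $\alpha'\in B$ and $\alpha'\preceq\beta$. By Cramer's rule, the coefficients can be written with denominator $\Delta$, so the relation can be evaluated at $x^*$. Thus $\partial^\beta g_\alpha(x^*)=0$ whenever $\beta\prec\alpha$. Taylor's formula, to an order greater than $\langle\nu,\alpha\rangle/\min_j\nu_j$, now gives (8). ∎

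With these lemmas, we can assemble the network.

*Proof of Lemma 2.* We compose $k+s+1$ maps from Lemma A.3, with affine maps between them. For $\ell\le k$, layer $\ell$ uses the functions $\zeta_j$ of Lemma A.4, evaluated at $t_{\ell-1}+\tau_\ell$. It outputs the vector $\mathbf b_\ell$ of values of a fixed basis of $W$ at that point. The summand $P_\sigma$ is supplied by the bias and, when $\sigma=1$, the residual connection. The vector $t_\ell$ is a linear image of $\mathbf b_\ell$, so the next layer has its required input. Layers after the $k$-th use $J=0$.

Say that a vector is *held* after a layer if the layer outputs it multiplied by a positive analytic scalar function of $x$. Using $u_1$ in Lemma A.3, any held vector can be held after the next layer. Using $u_2$, the tensor product of two held vectors can be held after the next layer. We schedule these operations as follows.

- Hold $v$ after every layer.
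- For each $\ell\le k$, square $\mathbf b_\ell$ repeatedly, so that $\mathbf b_\ell^{\otimes2^s}$ is held after layer $\ell+s$. Its linear image $\psi(t_{\ell-1}+\tau_\ell)$ is then held as well.
- Tensor this vector with $U_{\ell-1}$, which by induction is also held after layer $\ell+s$. Then $U_\ell$ is held after layer $\ell+s+1$.

Each layer outputs a multiple of $v$, at most one multiple of some $U_\ell$, and at most $s+1$ vectors of bounded length. Therefore
$$(x,v)\mapsto\big(\omega(x)U_k(x),\ \omega'(x)v\big)$$
is attainable at depth $k+s+1$ and width $O(\Lambda^k+q)$. Here $\omega$ and $\omega'$ are positive, analytic and independent of $q$.

By Lemma A.5, $G=\omega U_k$ has $\Lambda^k$ linearly independent components. Apply the affine input and output maps in (8), and divide the last $q$ outputs by $\omega'(x^*)$. Letting $\eta\downarrow0$ gives the required map. ∎

### A.4 Proof of Theorem 2

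*Proof.* **Part 1: balancing the coordinates.** Let $k\ge1$ and $N=\Lambda^k$, and take $B$ from Lemma 2. Put $n_j=1+\max_{\alpha\in B}\alpha_j$. Since $B$ is downward closed, it contains the exponents of $1,x_j,\dots,x_j^{n_j-1}$. Consequently,
$$n_j\le N,\qquad n_1\cdots n_d\ge N.$$

Apply Lemma 2 to an input $y\in\mathbb R^d$, carrying the vector $(y,v)$. Use one more layer, with $J=0$ in Lemma A.3, to form $y_j^{n_j}=y_j^{n_j-1}y_j$. We find that the block
$$(y,v)\mapsto\Big((y_j^{n_j})_{j\in[d]},\ (y_j^m)_{j\in[d],\,0\le m<n_j},\ v\Big)$$
is attainable at depth $k+O(1)$ and width $O(N+\dim v)$. Permuting the coordinates gives such a block for each cyclic shift of $(n_1,\dots,n_d)$.

Starting from $y=x$, compose $3d$ blocks, using each cyclic shift three times. Each block takes the first $d$ outputs of its predecessor as $y$ and carries the rest as $v$. For a fixed coordinate $j$, let $b_1,\dots,b_{3d}$ be the successive exponents applied to it. Their product is $(n_1\cdots n_d)^3\ge N^3$. The final output contains
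$$x_j^{\,m\,b_1\cdots b_{i-1}},\qquad i\in[3d],\quad0\le m<b_i.$$
By mixed-radix expansion, every monomial $x^\alpha$ with all $\alpha_j<N^3$ is a product of $3d^2$ of these outputs.

**Part 2: depth and size.** Append an identity layer. Then append $\lceil\log_2(3d^2)\rceil$ layers of pairwise products and copies that form all $N^{3d}$ monomials. All of these layers use Lemma A.3 with $J=0$. A linear readout now attains every polynomial of degree less than $N^3$ in each variable. The total depth is at most $3dk+C_0$ for a constant $C_0\ge0$.

Up to and including the identity layer, there are $O(kN)$ neurons. They have $O(k^2N^2)=O(N^3)$ incoming weights, even in the residual case. After that layer there are $O(N^{3d})$ neurons, each with $O(1)$ incoming weights, and the readout has $O(N^{3d})$ weights. The size is therefore $O(N^{3d})$, independently of the accuracy.

Given $L$, put
$$k=\Big\lfloor\frac{L-C_0}{3d}\Big\rfloor,\qquad c=\Lambda^{-3-C_0/d}.$$
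If $k\ge1$, then $N^3>c\Lambda^{L/d}$ and $N^{3d}\le\Lambda^L$, as required. Otherwise $c\Lambda^{L/d}<1$, so $p$ is constant and the output bias represents it. ∎

### A.5 Proof of Theorem 3

*Proof.* For the lower bound, take $\chi(t)=\cos(\pi t)$ and
$$M=\lfloor6\Lambda^{L/d}\rfloor+1\le7\Lambda^{L/d}.$$
The function $f=f_M/(d(\pi M)^n)$ belongs to $F_{n,d}$. The class $\mathcal N_L$ is closed under scalar multiplication. By Theorem 1, every $g\in\mathcal N_L$ therefore satisfies
$$\|f-g\|_\infty\ge\frac1{d(\pi M)^n}\ge\frac{\Lambda^{-nL/d}}{d(7\pi)^n}.$$

For the upper bound, we use the multivariate Jackson theorem (see Pinkus, 1999, §6). It states that, for every $f\in F_{n,d}$ and $D\in\mathbb N$, some $p\in P_D$ satisfies
$$\|f-p\|_\infty\le C_{n,d}(D+1)^{-n}.$$
Take $D=\lfloor c\Lambda^{L/d}\rfloor$. By Theorem 2, a network in $\mathcal N_L$ of size $O(\Lambda^L)$ approximates $p$ within $\Lambda^{-nL/d}$. Its distance from $f$ is $O(\Lambda^{-nL/d})$.

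Solving the two bounds for $L$ gives $L=\frac dn\log_\Lambda(1/\epsilon)+O(1)$. At this depth, $\Lambda^L=O(\epsilon^{-d/n})$. ∎
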